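# The order of memory under unrestricted heterogeneity: how many observations per subject are needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated adhesion assays produce one short time series per cell and are used to ask how far back a cell remembers. Differences between cells can imitate memory or conceal it. We let every subject have its own initial density and its own time-homogeneous transition density, of order at most a known $K\ge2$. The densities are positive, are continuous apart from subject-specific thresholds, and satisfy a moment bound. For real-valued data and $K\ge4$, the largest order in the population is identified throughout this class if and only if each subject is observed at least $4K+1$ times. Sufficiency holds for all $K\ge2$ and also for categorical data. For binary data the minimal length is still $4K+O(1)$. The presence of memory is already identified from $3K+4\lceil\sqrt K\rceil$ observations. Under a piecewise Hölder condition, an explicit order selection procedure is strongly consistent with series of fixed length $4K+1$.

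**Key words and phrases.** Cell memory, identifiability, mixture of Markov chains, order selection, short panel, threshold autoregression.

## 1. Introduction

In a repeated adhesion experiment, a cell is brought into contact with a ligand-coated surface many times. The outcome of one contact can influence later ones [Zarnitsyna et al. (2007), Hung et al. (2008)]. The number of contacts over which this influence lasts is the order of the memory. To estimate it from unbinding forces, Hung (2012) introduced the multiple threshold autoregressive (MUTARE) model and a double penalized likelihood. In that model the cells share their slopes, threshold and error law, and differ through Gaussian random effects. Its theory assumes stationarity and lets both the number of cells and the number of contacts diverge.

Two questions lie behind such an analysis. Can the order be learned without a model for how the cells differ? If so, how many contacts per cell are needed? Pooling the series answers neither. Memoryless cells with different means produce dependence at every lag, while cells with opposite memory effects can produce none. In econometrics this is the problem of separating state dependence from heterogeneity [Heckman (1981)].

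Existing work approaches the problem from three sides. Order selection for one long series is well developed [Csiszár and Shields (2000), Mendes (2026)], and infinite recurrent paths determine a mixture of countable-state Markov chains [Diaconis and Freedman (1980)]. For short series, identification has been obtained with common lag coefficients [Chamberlain (1985), Dano (2023)], with finitely many types [Kasahara and Shimotsu (2009), Browning and Carro (2014)], or under injectivity conditions [Hu and Shum (2012)]. Closest to the present work are tests that compare paths having the same transition counts [Lee (1987), Quintana and Newton (1998)]. Their validity does not depend on the form of the heterogeneity. Validity does not give identification, however, because departures in opposite directions can cancel.

This paper answers both questions for a nonparametric class of models of order at most $K$. We also compare paths with equal transition counts, but choose the comparisons so that each subject contributes a square. This identifies the order from $4K+1$ observations, without stationarity, rank conditions or a bound on the number of types. For real-valued data and $K\ge4$, we prove that no method can do so from $4K$ observations. To our knowledge, neither bound was known. We also show that for $K\ge20$, establishing the presence of memory takes strictly fewer observations than determining its order.

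Section 2 gives the model and the selection procedure, and Section 3 states the theorems. Section 4 contains two examples, Section 5 returns to the MUTARE model, and Section 6 concludes. Assumptions and proofs are in the Appendices.

## 2. Heterogeneous nonlinear time series

### 2.1. Modeling

The state space $E$ is either $\mathbb R$ with Lebesgue measure, or a finite set of at least two points with counting measure. Its elements are called letters, and finite sequences are called words. Juxtaposition means concatenation, $|x|$ is the length of $x$, and $\varnothing$ is the empty word.

Fix $K\ge2$. Subjects $i=1,\dots,n$ are independent. Each has an unobserved type $\theta$, drawn from a distribution $\nu$ that we call the population. Given $\theta$, the record $(y_{i1},\dots,y_{im})$ has density

$$
p_\theta(x)=\pi_\theta(x_1,\dots,x_K)\prod_{t=K+1}^{|x|}f_\theta(x_t\mid x_{t-K},\dots,x_{t-1}).\tag{1}
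$$

The same formula applies to initial segments of the record. The first $K$ observations serve as initial conditions, and their law may be related to $f_\theta$ in any way. Put $p=\int p_\theta\,d\nu$.

Assumption A1 requires positive densities with a moment bound, continuous away from a finite set $\mathcal T_\theta$ of thresholds. For finite $E$ it requires only positivity, and $\mathcal T_\theta$ is empty.

The order $\kappa(\theta)$ is the least $k$ such that, for letters outside $\mathcal T_\theta$, $f_\theta(b\mid v)$ depends on $v$ only through its last $k$ letters. The order of the population is

$$k_0=\operatorname*{ess\,sup}_{\theta\sim\nu}\kappa(\theta).$$

A feature of $\nu$ is *identified* if any two populations that satisfy Assumption A1 and give the same law of the record agree on that feature.

### 2.2. Contrasts that cannot cancel

Let $1\le k\le K$, $\xi\in E^{K-k}$ and $u\in E^{k-1}$. For letters $a,b$ and words $s_1,s_2,s_3$, called separators, write

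$$\langle a;s_1,s_2,s_3;b\rangle=p(\xi\,a\,u\,s_1\,u\,s_2\,u\,s_3\,u\,b).$$

With two further letters $a',b'$, define

$$
D_k=\langle a;ba,ba',b'a';b'\rangle-2\langle a;ba',ba,b'a';b'\rangle+\langle a;b'a',ba',ba;b'\rangle .
$$

The words in $D_k$ have length $K+3k+4$, which is at most $4K+1$ when $k<K$. For $k=K$ we need shorter words. Let $u_1$ and $u_*$ be the first and last letters of $u$, and define

$$
\begin{aligned}
D'&=\langle u_*;\varnothing,u_1a,a;a\rangle-2\langle u_*;u_1a,\varnothing,a;a\rangle+\langle u_*;a,u_1a,\varnothing;a\rangle,\\
D''&=\langle a;b,\varnothing,a;b\rangle-\langle a;a,b,\varnothing;b\rangle-\langle a;\varnothing,a,b;b\rangle+\langle a;a,\varnothing,b;b\rangle .
\end{aligned}
$$

These use words of length $4K+1$ and $4K$, respectively.

**Proposition 1.** *Suppose that $\kappa(\theta)\le k$ and that all letters lie outside $\mathcal T_\theta$. Let $q(a,b)$ be the transition density at $b$ when the last $k$ observations are $au$. With $p_\theta$ in place of $p$,*

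$$D_k\propto\{q(a,b)q(a',b')-q(a,b')q(a',b)\}^2 .$$

*For $k=K$, put $\rho(a,b)=q(a,b)q(u_*,u_1)/\{q(a,u_1)q(u_*,b)\}$. Then*

$$D'\propto\{\rho(a,a)-1\}^2,\qquad D''\propto\{\rho(a,b)-\rho(a,a)\}\{\rho(a,b)-\rho(b,b)\}.$$

*The omitted factors depend on $\theta$ and the letters, and are strictly positive.*

The contrast $D''$ can have either sign, but it becomes a square once $D'$ vanishes. This two-stage argument is what reaches the exact length.

### 2.3. Order selection procedure

Let $\mu$ make the free letters of a contrast independent, standard normal if $E=\mathbb R$ and uniform if $E$ is finite. Set

$$
\Delta_k=\Big|\int D_k\,d\mu\Big|\quad(k<K),\qquad \Delta_K=\Big|\int D'\,d\mu\Big|+\Big|\int D''\,d\mu\Big| .
$$

To obtain $\hat\Delta_k$, replace each $p(x)$ by the histogram density estimate based on the first $|x|$ observations of the $n$ subjects, with cubic cells of side $h=n^{-1/(4m)}$. For finite $E$, use relative frequencies. The selected order is

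$$\hat k=\max\{k\le K:\hat\Delta_k>1/\log n\},$$

where the maximum of an empty set is $0$.

## 3. Identification and large sample properties

The contrasts evaluate $p$ at words with repeated letters. When $E=\mathbb R$ these words form a null set, so we first check that the data determine the values needed. A *pattern* is a map $z\mapsto x(z)$ in which each coordinate of $x(z)$ is a fixed coordinate of $z$, with $K\le|x(z)|\le m$. Let $p^h$ be the expectation of the histogram estimate.

**Lemma 1.** *Under Assumption A1, every pattern satisfies $\int|p^h(x(z))-p(x(z))|\,d\mu(z)\to0$ as $h\to0$. If Assumption A2 also holds, the integral is $O(h^\alpha)$.*

Suppose $k_0\ge2$. Call $u\in E^{k_0-1}$ *active* if, for a set of types of positive probability, the transition density after $au$ depends on $a$.

**Theorem 1.** *Let $K\ge2$ and $m\ge4K+1$, and let Assumption A1 hold. Then $k_0=\max\{k:\Delta_k>0\}$, and $k_0$ is identified. If $k_0\ge2$, the set of active words is identified up to a null set.*

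The next theorem shows that the length cannot be reduced, even if all subjects are known to share one order.

**Theorem 2.** *Let $K\ge4$ and $m>K$. Suppose that either*

(a) *$m\le4K$, and $E=\mathbb R$ or $E$ has more than $3K$ points; or*

(b) *$m\le4K-11$, and $E$ is any finite set with at least two points.*

*Then there are two finitely supported populations that satisfy Assumptions A1 and A2 and give exactly the same law of the record. Every subject has order $K$ in one of them and order $K-1$ in the other.*

Thus, for real-valued data and $K\ge4$,

$$k_0\text{ is identified}\iff m\ge4K+1 .$$

For binary data and $K\ge4$, the minimal length lies between $4K-10$ and $4K+1$.

Deciding whether there is any memory at all is an easier problem.

**Theorem 3.** *Let $K\ge2$ and $m\ge3K+4\lceil\sqrt K\rceil$, and let Assumption A1 hold. Then whether $k_0=0$ is identified.*

For $K\ge20$ this length is at most $4K$. There are then record lengths at which real-valued data always reveal the presence of memory but need not reveal its order.

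**Theorem 4.** *Fix $K\ge2$ and $m\ge4K+1$, and let Assumptions A1 and A2 hold. There is a $c>0$ such that $P(\hat k\ne k_0)\le\exp(-c\sqrt n/\log^2n)$ for all sufficiently large $n$. In particular, almost surely $\hat k=k_0$ for all large $n$.*

## 4. Two examples

### 4.1. Example 1: opposite memories

Take $E=\{0,1\}$, a uniform initial law and $v=0^{K-1}1$. Half of the subjects have $f(1\mid v)=3/4$ and half have $f(1\mid v)=1/4$. After any other word, both letters have probability $1/2$. Every subject has order $K$.

Copies of $v$ cannot overlap. If $m\le2K$, at most one transition is therefore made from $v$, and the two perturbations average out. The pooled record is exactly a sequence of fair coin tosses. So even the detection of memory requires more than $2K$ observations.

### 4.2. Example 2: an exact test

Let $E$ be finite, $1\le k\le K$, $k_0\le k$ and $m\ge K+3k+4$. Call a record *informative* if it begins with $\xi aus_1us_2us_3ub'$, where $(s_1,s_2,s_3)$ is an ordering of $(ba,ba',b'a')$ for some $a\ne a'$ and $b\ne b'$. The record determines all these letters and the ordering. Call it *extreme* if the ordering is the displayed one or its reverse.

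Put $X=q(a,b)q(a',b')$ and $Y=q(a,b')q(a',b)$. By formula (2) in Appendix B, the extreme orderings have probabilities proportional to $X^2$ and $Y^2$, and each of the other four has probability proportional to $XY$. Moreover,

$$X^2+Y^2-\tfrac13(X^2+Y^2+4XY)=\tfrac23(X-Y)^2 .$$

Given the number of informative records, the number of extreme records is therefore binomial. Its success probability is exactly $1/3$ if $k_0<k$ and strictly larger if $k_0=k$, whatever the heterogeneity. The one-sided binomial test is valid in finite samples and consistent against every such alternative.

## 5. Application to unbinding force experiments

Consider the MUTARE recursion with every parameter specific to the cell:

$$
y_{it}=\beta_{i0}+\sum_{j=1}^K\beta_{ij}\,y_{i,t-j}\,I[\min(y_{i,t-1},\dots,y_{i,t-j})>\tau_i]+\varepsilon_{it}.
$$

Given the cell, the errors are i.i.d. and independent of the initial values. The error and initial densities may vary between cells. Assumption A1 holds with $\mathcal T_\theta=\{\tau\}$ if these densities are positive, continuous and bounded by a random variable with a finite $m$th moment. Explosive coefficients are allowed.

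The order of cell $i$ is its last lag with $\beta_{ij}\ne0$. Theorem 1 identifies the largest such order when $m\ge4K+1$. If $k_0\ge2$, the active set is $(\underline\tau,\infty)^{k_0-1}$ up to a null set, where $\underline\tau$ is the essential infimum of the thresholds among cells of order $k_0$. A common threshold is then identified as well.

The experiment analyzed by Hung (2012) has 50 contacts per cell and was fitted with $K=5$. For that bound, 21 contacts are necessary and sufficient in the class (1). Fifty contacts accommodate $K=12$ but not $K=13$. Necessity refers to the nonparametric class, and a parametric submodel may need fewer contacts. The procedure of Section 2.3 relies on near repetitions and would need far more than the 15 subjects in that study.

## 6. Summary and concluding remarks

Given a bound $K$ and Assumption A1, the order of a memory can be separated from time-invariant differences between subjects using records of fixed length. For real-valued data and $K\ge4$, the required length is exactly $4K+1$.

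Some lengths are not determined here. We have not proved necessity for $K=2,3$, and the additive constant for small alphabets remains open. For the detection of memory, our bounds are $2K+1$ and $3K+4\lceil\sqrt K\rceil$. We make no claim that the error bound in Theorem 4 is optimal.

## Appendix A: Assumptions

All objects indexed by $\theta$ are taken to be jointly measurable.

**Assumption A1.** There is a $B_\theta\ge1$ with $\int B_\theta^m\,d\nu<\infty$ such that $0<\pi_\theta\le B_\theta$ and $0<f_\theta\le B_\theta$. If $E=\mathbb R$, there is a finite set $\mathcal T_\theta\subset\mathbb R$ such that $\pi_\theta$ and $f_\theta$ are continuous at every point with no coordinate in $\mathcal T_\theta$.

**Assumption A2.** If $E=\mathbb R$, then $|\mathcal T_\theta|\le B_\theta$. For some common $\alpha\in(0,1]$, both $\pi_\theta$ and $f_\theta$ are $\alpha$-Hölder in the maximum norm, with constant $B_\theta$, on every product of component intervals of $\mathbb R\setminus\mathcal T_\theta$.

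The selection procedure uses none of $\alpha$, $B_\theta$ and $\mathcal T_\theta$.

## Appendix B: Proofs of Proposition 1, Lemma 1 and Theorem 1

**Proof of Proposition 1.** The *head* $s^+$ of a separator $s$ is the first letter of $su$, and its *tail* $s^-$ is the last letter of $us$. Empty separators are used only when $k=K\ge2$. They have head $u_1$ and tail $u_*$.

In the word $usu$, each letter of the final part $su$, other than its first, has its $k$ predecessors inside $usu$. Let $w(s)>0$ be the product of the transition densities of these letters. By (1),

$$
\begin{aligned}
p_\theta(\xi aus_1us_2us_3ub)={}&\pi_\theta(\xi au)\,w(s_1)w(s_2)w(s_3)\\
&\times q(a,s_1^+)\,q(s_1^-,s_2^+)\,q(s_2^-,s_3^+)\,q(s_3^-,b).
\end{aligned}\tag{2}
$$

The factor on the first line is unchanged when the separators are permuted. With $X,Y$ as in Section 4.2, the second line equals $X^2$, $XY$ and $Y^2$ for the three words of $D_k$.

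Permuting the separators also preserves the multisets of heads and of tails. Replacing $q$ by $\rho$ therefore multiplies all terms of $D'$, or all terms of $D''$, by one positive number. Since $\rho(u_*,\cdot)=\rho(\cdot,u_1)=1$, the words of $D'$ give $\rho(a,a)^2$, $\rho(a,a)$ and $1$. Those of $D''$ give

$$\rho(a,b)^2,\quad\rho(a,a)\rho(a,b),\quad\rho(a,b)\rho(b,b),\quad\rho(a,a)\rho(b,b).$$

The three identities follow. ∎

**Proof of Lemma 1.** For finite $E$ we have $p^h=p$. For $E=\mathbb R$, $p^h=\int p^h_\theta\,d\nu$, where $p_\theta^h(x)$ is the average of $p_\theta$ over the cell containing $x$. Formula (1) has at most $m-1$ factors, so $|p_\theta^h-p_\theta|\le B_\theta^{m-1}$. If $z$ has no coordinate in $\mathcal T_\theta$, then $p_\theta$ is continuous at $x(z)$. Dominated convergence under $\nu\otimes\mu$ proves the first assertion.

Under Assumption A2, the difference is at most $mB_\theta^{m-1}h^\alpha$ when every coordinate of $z$ is farther than $h$ from $\mathcal T_\theta$. The remaining $z$ have $\mu$-measure $O(B_\theta h)$. Integrating over $\theta$ gives $O(h^\alpha)$. ∎

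**Proof of Theorem 1.** By Lemma 1, the law of the record determines $D_1,\dots,D_{K-1},D'$ and $D''$ almost everywhere.

Fix $k\ge\max(k_0,1)$, so that Proposition 1 applies to almost every type. Let $U_k$ be the set of $u\in E^{k-1}$ for which $q(a,\cdot)$ depends on $a$ with positive $\nu$-probability. Throughout, letters in $\mathcal T_\theta$ are disregarded, which by Fubini's theorem affects only null sets. By Fubini's theorem and continuity, $U_k$ is null if and only if $k>k_0$.

For $u\notin U_k$, the contrasts at lag $k$ vanish. Conversely, fix $u$ and suppose that their integrals over the other letters vanish.

If $k<K$, then $q(a,b)q(a',b')=q(a,b')q(a',b)$ for almost all types and letters. Integrating over $b'$ gives $q(a,b)=q(a',b)$, so $u\notin U_k$.

If $k=K$, the vanishing of the integral of $D'$ gives $\rho(a,a)=1$ for almost all $(\theta,a)$. Each type then contributes a positive multiple of $\{\rho(a,b)-1\}^2$ to $D''$, so $\rho=1$ almost everywhere. Thus $q(a,\cdot)$ is proportional to $q(u_*,\cdot)$. Both are probability densities, so they are equal and $u\notin U_K$.

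This determines $U_k$ up to a null set. Integrating over $u$ as well, the same argument shows that $\Delta_k=0$ if and only if $U_k$ is null. Hence $\Delta_k=0$ for $k>k_0$, and $\Delta_{k_0}>0$ if $k_0\ge1$. ∎

## Appendix C: Proof of Theorem 2

It suffices to treat a finite $E$, with $d$ letters. To pass to $\mathbb R$, partition the line into $d=3K+1$ intervals, and replace each letter by an independent standard normal variable conditioned to lie in the corresponding interval. This preserves orders and equality of laws, and the resulting densities satisfy Assumptions A1 and A2.

In case (a) we may take $m=4K$. Let $u$ consist of $K-1$ distinct letters, and let $a$ be a letter not in $u$. Write $u=u_1v$.

In case (b), call two of the letters $0$ and $1$. Let $v$ be the word of length $K-2$ of the form $0(01)^l1$ or $0(01)^l11$, $l\ge0$, and put $u=0v$ and $a=0$. A prefix of $v$ that occurs twice in $v$ has length at most 1. A suffix that occurs twice has length at most 2. No nonempty proper prefix of $v$ is also a suffix, so copies of $v$ cannot overlap.

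Let $\mathcal F$ be the family of laws on $E^m$ with three positive parameters: an initial law $\pi$ on $E^K$, a transition kernel $P$ with contexts in $E^{K-1}$, and a probability vector $Q$. The chain moves according to $P$, except that it uses $Q$ when the last $K$ letters are $au$. Let $\mathcal F_0$ be the subfamily with $Q=P(\cdot\mid u)$. We prove the following statement.

$$
\text{If }\Phi(p)=\sum_xc_xp(x)\text{ is nonnegative on }\mathcal F\text{ and zero on }\mathcal F_0,\text{ then }\Phi=0\text{ on }\mathcal F.\tag{3}
$$

To see that (3) implies the theorem, note that $\mathcal F_0\subset\mathcal F$ and that affine functionals of probability vectors are linear. So (3) says that no hyperplane separates the two convex hulls without containing both. Nonempty convex sets in Euclidean space with this property have intersecting relative interiors [Rockafellar (1970), Theorem 11.3]. Chains of order exactly $K$ are dense in $\mathcal F$, and chains of order exactly $K-1$ are dense in $\mathcal F_0$. Convex sets with the same closure have the same relative interior. A point of the intersection is therefore a finite mixture of chains of either kind.

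**Notation.** Letting $\pi$ approach a point mass, we see that the hypotheses of (3) hold for each initial word separately. Fix the initial word.

Use the de Bruijn graph with vertices $E^{K-1}$ and edges $E^K$, in which an edge leads from its prefix to its suffix. A record $x$ defines a walk whose $m-K$ edges are the windows of length $K$ starting at positions $2,3,\dots$. A *class* $C$ is the set of all records with a given multiset of edges. Its walks have a common final vertex, by comparison of in-degrees and out-degrees. Write $P^C$ for the product of $P$ over its edges.

A *visit* is an occurrence of $u$ starting at position 2 or later. It is *marked* if it is preceded by $a$. Its head is the next letter, or the symbol $\partial$ if the record ends there. Let $N_x(b)$ count the marked visits with head $b\in E\cup\{\partial\}$. The number $j$ of visits, the number $r$ of marked visits and the multiset of all heads are constant on each class.

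With $R_b=Q(b)/P(b\mid u)$ and $R_\partial=1$,

$$
\Phi=\sum_CP^C\,\Psi_C(R),\qquad \Psi_C(R)=\sum_{x\in C}c_x\prod_bR_b^{N_x(b)} .
$$

We show that every $\Psi_C$ is zero, by verifying three claims.

Attach an indeterminate $W_e$ to each edge, and let $W$ be the resulting weighted adjacency matrix. For positive weights, let $\lambda$ be its Perron root and $\psi$ a positive right eigenvector. The first claim is a polynomial form of the completeness of transition counts; compare Denny and Wright (1978).

**Claim 1.** *If $F$ is a row vector of polynomials in the $W_e$ and $F\psi=0$ for all positive weights, then $F=0$.*

*Verification of Claim 1.* Let $V=d^{K-1}$ and $\chi(z)=\det(zI-W)$. The graph has a Hamiltonian cycle, given by a de Bruijn sequence. Give one edge of this cycle weight $w$, its other edges weight 1, and all remaining edges weight 0. Then $\chi$ becomes $z^V-w$, which is irreducible. Since $\chi$ is monic, Gauss's lemma shows that it is irreducible over the field of rational functions of the weights.

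Every column of $\operatorname{adj}(\lambda I-W)$ is a multiple of $\psi$. So each entry of $F\operatorname{adj}(zI-W)$ vanishes at $z=\lambda$ for all positive weights. Such an entry has degree less than $V$ in $z$. If it were nonzero, it would be coprime to $\chi$. Bézout's identity, with denominators cleared, would then give a nonzero polynomial in the weights that vanishes on the positive orthant, which is impossible. Hence $F\operatorname{adj}(zI-W)=0$. Its coefficient of $z^{V-1}$ is $F$. ∎

**Claim 2.** *Every class satisfies $\sum_{x\in C}c_x=0$ and $\sum_{x\in C}c_xN_x=0$.*

*Verification of Claim 2.* For an edge $e$ from $s$ to $t$, put $P(e)=W_e\psi_t/(\lambda\psi_s)$. This is a positive transition kernel. For a class ending at $t$, $P^C$ equals $W^C\psi_t$ times a factor common to all classes. Distinct classes have distinct monomials $W^C$. As $\Phi=0$ on $\mathcal F_0$, Claim 1 gives the first assertion.

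Put $\gamma_C(b)=\sum_{x\in C}c_xN_x(b)$. Since $r$ is constant on $C$, we have $\sum_{b\in E}\gamma_C(b)=-\gamma_C(\partial)$. Also, $\gamma_C(\partial)=0$ unless $C$ ends at $u$.

Fix $b_0\in E$ and choose $Q$ so that $R_b=1+\epsilon\{I[b=b_0]-P(b_0\mid u)\}$ for $b\in E$. Then $\Phi$ has a minimum at $\epsilon=0$, and differentiation gives

$$\sum_CP^C\{\gamma_C(b_0)+P(b_0\mid u)\gamma_C(\partial)\}=0 .$$

Let $F_t=\sum_{C\text{ ending at }t}\gamma_C(b_0)W^C$ and $G=-\sum_C\gamma_C(\partial)W^C$. The last equation becomes

$$\lambda F\psi=G\,W_{ub_0}\,\psi_{vb_0}.\tag{4}$$

Since $\lambda\psi=W\psi$, Claim 1 gives $FW=G\,W_{ub_0}\mathbf e_{vb_0}$, where $\mathbf e_t$ is a unit row vector.

Let $M=(W_{a'vb})_{a',b\in E}$, a $d\times d$ matrix of distinct indeterminates. Restrict the last identity to the coordinates $vb$, $b\in E$, and multiply on the right by $\operatorname{adj}M$. This gives

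$$F_{a'v}\det M=G\,W_{ub_0}(\operatorname{adj}M)_{b_0,a'}.$$

The generic determinant is irreducible of degree $d\ge2$, and the last two factors are nonzero of smaller degree. Hence $\det M$ divides $G$.

It remains to show that $G=0$, for then (4) and Claim 1 give $F=0$. In case (a) this is immediate, because $G$ has degree at most $3K<d$.

In case (b), suppose that $G\ne0$. Then some class $C$ with $\gamma_C(\partial)\ne0$ has $W^C$ divisible by a monomial of $\det M$. Counting the final $u$, its records contain at least $d+1$ disjoint copies of $v$. Since $m<4|v|$, we have $d=2$ and there are exactly three copies. The first two are preceded by different letters and followed by different letters, and the third ends the record. In particular, $u$ is visited twice and left once.

By the first assertion, $\gamma_C(\partial)\ne0$ means that the last edge is not constant on $C$. So two different edges enter $u$.

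Take $x\in C$ and split its walk at the first visit to $u$ into an initial part and a loop. Suppose that they shared no vertex other than $u$. Then every walk in $C$ would use only edges of the loop after leaving $u$, and its last edge would be fixed. So some vertex $y\ne u$ occurs both before and after that visit. By the description of the three copies, $y$ does not contain $v$.

For $t=1,2$, the $t$th of these occurrences of $y$ meets copies of $v$ only in a prefix of length $i_t$ and a suffix of length $i_t'$, where $0\le i_t,i'_t<|v|$. Their remaining letters lie on opposite sides of the copy of $v$ in the first visit. Therefore

$$m\ge3|v|+2(|v|+1)-i_1-i_2-i_1'-i_2' .$$

If $i_1=i_2>0$, two copies of $v$ are followed by the same letter. If $i_1'=i_2'>0$, two copies are preceded by the same two letters. Both possibilities have been excluded. Unequal positive values give a repeated suffix or prefix of $v$, so $\min_t i_t\le2$ and $\min_t i'_t\le1$. Also, $\max_t i_t+\max_t i'_t\le|v|+1$, since otherwise a nonempty proper prefix of $v$ would be a suffix. It follows that $m\ge4|v|-2=4K-10$, a contradiction. ∎

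Now consider a class with $r\le1$ or $j-r\le1$. On it, $N_x$ is constant, or is a unit vector, or is a fixed vector minus a unit vector. Its distinct values are affinely independent, so Claim 2 gives $\Psi_C=0$. In case (b) we always have $j\le3$, and (3) is proved.

In case (a), $j\ge5$ and $r\ge2$ would require $5(K-1)+2>4K$ letters. Only the classes with $j=4$ and $r=2$ remain.

**Claim 3.** *In case (a), $\Psi_C=0$ for every class with $j=4$ and $r=2$.*

*Verification of Claim 3.* The records in question are

$$x=s_0us_1us_2us_3us_4,\qquad |s_0|\ge1,\qquad\sum_{i=0}^4|s_i|=4 .$$

Exactly two of $s_0,\dots,s_3$ end in $a$, and we call these marked. Hence $|s_4|\le2$, and every other $s_i$ has length at most 3, with equality only if it is marked. The initial word determines $s_0$, because its last letter is $u_{K-|s_0|}$.

*Step 1: the classes.* Call an edge a *bridge* if it begins with the last letter $u_*$ of $u$. Each bridge in $x$ consists of the first $K$ letters of $u_*su$, where $s$ is one of $s_1,s_2,s_3$ or a proper suffix of one of $s_0,\dots,s_3$. Its last letter is $u_{K-1-|s|}$, or $a$ if $|s|=K-1$. So the bridge determines $s$.

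The multiset $\{s_1,s_2,s_3\}$ determines the multiset of bridges, and the converse also holds. Indeed, remove the bridges that start in $s_0$. A longest remaining $s$ is one of $s_1,s_2,s_3$. Remove the bridges that it produces, and repeat.

Every edge lies within one of $s_0u$, $us_1u$, $us_2u$, $us_3u$ and $us_4$, and the edges in $us_4$ determine $s_4$. A class therefore consists exactly of the records obtained from one record by permuting $s_1,s_2,s_3$. Call the collection of classes with a given multiset $\{s_1,s_2,s_3\}$ a *group*. The length of $s_4$ is constant on a group.

*Step 2: the form of $\Psi_C$.* Join the two ends of the record, regarding $(s_4,s_0)$ as a fourth separator. It is marked if $s_0$ is, and its head is the first letter of $s_4$, or $\partial$ if $s_4$ is empty. The other separators have heads as in Appendix B. Let $b_1,b_2$ be the heads of the marked separators and $b_3,b_4$ those of the unmarked ones.

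The vector $N_x$ records the heads of the cyclic successors of the two marked separators. In a cycle of four, two separators cannot each succeed the other. Thus $\Psi_C$ is a linear combination of

$$R_{b_1}R_{b_3},\quad R_{b_2}R_{b_3},\quad R_{b_1}R_{b_4},\quad R_{b_2}R_{b_4},\quad R_{b_3}R_{b_4}.$$

Treat $R_\partial$ as a variable too. By Claim 2, this quadratic form has zero gradient at the vector of ones. It is therefore unchanged when one number is subtracted from all coordinates. Subtracting $R_{b_3}$ gives

$$\Psi_C=(R_{b_4}-R_{b_3})\{\eta_1(R_{b_1}-R_{b_3})+\eta_2(R_{b_2}-R_{b_3})\}$$

for some constants $\eta_1,\eta_2$. If $b_3$ differs from the other three heads, then $R_{b_3}^2$ cannot occur, so $\eta_1+\eta_2=0$. In this case, and directly when $b_3$ equals another head, we obtain

$$\Psi_C=\eta_C(R_{b_1}-R_{b_2})(R_{b_3}-R_{b_4}).\tag{5}$$

*Step 3: isolating a group.* Choose positive numbers $\omega_e$ that are linearly independent over $\mathbb Q$. Give each bridge $e$ whose last letter occurs in $au$ the probability $\epsilon^{\omega_e}$. At each vertex beginning with $u_*$, divide the remaining probability equally among the other $d-K$ edges. Let $P_u=P(\cdot\mid u)$ be an arbitrary positive vector, and make all other rows uniform.

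By Step 1, $P^C$ is a positive constant, times a power of $\epsilon$, times the product of $P_u$ over the heads other than $\partial$. Two classes have the same power exactly when they belong to the same group.

Suppose that some $\Psi_C\ne0$. Among the groups containing such a class, take the one with the smallest power. Divide $\Phi\ge0$ by that power of $\epsilon$ and let $\epsilon\to0$. The contribution of this group is then nonnegative for all $P_u$ and $Q$. By homogeneity and translation invariance, it is nonnegative for every real vector $R$ with

$$R_\partial=\sum_{b\in E}P_u(b)R_b .\tag{6}$$

We obtain a contradiction for each possible length of $s_4$.

If $|s_4|=0$, the group is a single class and exactly one head is $\partial$. Some letter is not a head, so (6) places no restriction on the variables in (5). The form (5) has degree one in $R_\partial$ and therefore changes sign.

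If $|s_4|=2$, both unmarked separators are empty. Then $b_3=b_4$ and (5) is zero throughout the group.

If $|s_4|=1$, then $|s_1|+|s_2|+|s_3|\le2$. Were two of these three marked, both would equal $a$, and (5) would be zero. So two are unmarked, and their heads must differ. This forces $\{s_1,s_2,s_3\}=\{a,\varnothing,a'\}$ with a letter $a'\notin\{a,u_1\}$. The classes in the group are indexed by the letter $b=s_4$. Their contribution is a positive multiple of

$$(R_{u_1}-R_{a'})\sum_{b\ne a}\tilde\eta_b\,P_u(b)(R_a-R_b),$$

where the $\tilde\eta_b$ do not depend on $P_u$ and are not all zero. This product of linear forms is nonnegative on $\mathbb R^E$, so the second form is a multiple of the first. Its coefficient of $R_a$ must vanish, which gives $\sum_{b\ne a}\tilde\eta_bP_u(b)=0$ for every $P_u$. Hence all $\tilde\eta_b$ are zero, a contradiction. ∎

This proves (3), and with it Theorem 2.

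## Appendix D: Proof of Theorem 3

Put $\ell=\lceil\sqrt K\rceil\ge2$. For a cyclic word $x$ of length $L>K$, let $H(x)$ be the sum of $g=\log f_\theta$ over its $L$ windows of length $K+1$.

Let $K+\ell\le L\le K+2\ell$, $v\in E^K$ and $s\in E^{L-K}$. Let $\tilde s$ be $s$ with its first two letters exchanged. By (1),

$$
p_\theta(vsvsv)-2p_\theta(vsv\tilde sv)+p_\theta(v\tilde sv\tilde sv)=\pi_\theta(v)\{e^{H(vs)}-e^{H(v\tilde s)}\}^2 .
$$

These words have length $K+2L\le m$. By Lemma 1, the integral of the left side under $\nu\otimes\mu$ is identified. It vanishes if $k_0=0$.

Conversely, suppose that it vanishes for every such $L$. We work with a fixed $\theta$ outside a null set, and with letters outside $\mathcal T_\theta$. By continuity and rotation invariance, $H$ is unchanged by every adjacent exchange. It is thus a symmetric function of the letters at each of these lengths.

We use Möbius inversion about a reference letter $o$, as in the theory of Gibbs potentials [Grimmett (1973)]. For a function $\phi$ of a word, and letters placed at a set $S$ of positions, put

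$$\phi_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\phi(x^{S'}),$$

where $x^{S'}$ has the given letters on $S'$ and $o$ elsewhere. Then $\phi=\sum_S\phi_S$.

Take letters $y=(y_0,\dots,y_r)$ and positive integer gaps $\delta=(\delta_1,\dots,\delta_r)$, and write $|\delta|=\sum_i\delta_i$. Let $J_y(\delta)$ be the sum of $g_S$ over all placements of these letters, with these gaps, inside one window. It is zero if $|\delta|>K$. For a nonempty set $S$ on a circle, $H_S$ is the sum of $J$ over the linear configurations obtained by cutting the circle at each gap of $S$.

Let $1\le r\le K$, and close the configuration with a gap $\delta_0\ge1$ such that $L=|\delta|+\delta_0\in[K+\ell,K+2\ell]$. By symmetry, $H_S$ keeps its value when the letters are moved to consecutive positions. A cut at a gap of length 1 leaves a span of $L-1>K$ and contributes nothing. Consequently,

$$J_y(\delta)+\sum_{i=1}^rJ^{(i)}=J_y(1,\dots,1),\tag{7}$$

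where $J^{(i)}$ is the term from the cut at gap $i$. As a function of $\delta_0,\dots,\delta_r$, this term does not involve $\delta_i$. It is zero if $L-\delta_i>K$.

Given $\delta$ with $|\delta|\le K$, set $\delta_0=K+\ell-|\delta|$. Let $I=\{i\ge1:\delta_i\ge\ell\}$, or $I=\{1\}$ if that set is empty. Then $1\le|I|\le\ell$. For each $I'\subset I$, apply (7) after increasing the gaps in $I'$ by one, and take the alternating sum. The right side cancels, and so do the terms with $i\in I$. The terms with $i\notin I$ are zero. Hence

$$\sum_{I'\subset I}(-1)^{|I'|}J_y(\delta+\mathbf 1_{I'})=0 .$$

Downward induction on $|\delta|$ gives $J_y(\delta)=0$ whenever $r\ge1$. For every length $L>K$, therefore, $H$ is a sum of functions of single letters.

Let $T(v,v')$ be the density of the next $K$ letters $v'$ given $v$, and put $O=o^K$. Applied to the cyclic word $vv'O$, the last conclusion shows that $T(v,v')T(v',O)T(O,v)$ is a function of $v$ times a function of $v'$. The same is then true of $T(v,v')$. Since $T(v,\cdot)$ integrates to one, it does not depend on $v$. Thus $\kappa(\theta)=0$ for almost every $\theta$. ∎

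## Appendix E: Proof of Theorem 4

Each $\hat\Delta_k$ is built from a fixed number of integrals of the histogram along patterns. Each integral is an average of $n$ independent variables with values in $[0,h^{-m}]=[0,n^{1/4}]$. By Hoeffding's inequality, it differs from its mean by more than $t$ with probability at most $2\exp(-2\sqrt n\,t^2)$. By Lemma 1, its bias is $O(h^\alpha)=o(1/\log n)$.

Hence, for some $c>0$ and all large $n$, we have $\max_k|\hat\Delta_k-\Delta_k|\le1/\log n$ outside an event of probability at most $\exp(-c\sqrt n/\log^2n)$. By Theorem 1, $\Delta_k=0$ for $k>k_0$. If $k_0\ge1$, then also $\Delta_{k_0}>2/\log n$ for large $n$. So $\hat k=k_0$ outside that event, and the Borel–Cantelli lemma completes the proof. ∎
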